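\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S_1}
\newcommand{\Pm}{\mathcal P}
\newcommand{\N}{\mathcal N}
\newcommand{\Nm}{\mathcal N_{\mathrm m}}
\newcommand{\Na}{\mathcal N_{\mathrm a}}
\newcommand{\RC}{\widehat{\mathcal R}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\std}{std}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of Robust Linear Separability for\\
Normalized Radon Cumulative Distribution Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
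\maketitle

\begin{abstract}
The max- and mean-normalized Radon cumulative distribution transforms are
image features designed for classification under affine distortions.
Beckmann, Beinert and Bresch showed that they separate affinely transformed
classes linearly, even if the templates are slightly perturbed in the
Wasserstein-$\infty$ and Wasserstein-$2$ distance, respectively. We give a
short proof of both theorems under their original hypotheses. One lemma on
coupled random variables handles both kinds of perturbation. For the
mean-normalized transform, we average over the unit disc instead of the unit
circle. The effect of an affine map is then bounded by the area in which a
disc and an ellipse differ, and no Jacobian on the circle is needed. The
argument also gives smaller error bounds.
\end{abstract}

\section{Introduction}

When only a few labelled images are available, a classifier cannot learn its
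invariances from the data and has to inherit them from the feature map. The
Radon cumulative distribution transform (R-CDT) of Kolouri, Park and Rohde
\cite{KPR} serves this purpose. It regards an image as a probability measure
and records the quantile functions of its one-dimensional projections. The
$L^2$ distance of two such features is the sliced Wasserstein distance
\cite{BRPP}, and classes generated by translations and isotropic scalings
become linearly separable.

To cover further affine maps, Beckmann, Beinert and Bresch standardize each
quantile function and then take the maximum \cite{BBBmax} or the mean
\cite{BBB} over all directions. The main result of \cite{BBB} is a pair of
robustness theorems. The max-normalized R-CDT separates two classes generated
by small $W_\infty$ perturbations and arbitrary invertible affine maps
\cite[Thm.~4.9]{BBB}. The mean-normalized R-CDT does so for small $W_2$
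perturbations and well-conditioned affine maps \cite[Thm.~4.15]{BBB}. Other
aggregations and domains are studied in \cite{BBBgen}, which refers to
\cite{BBB} for robustness. Sonis, Bresch and Kutyniok \cite{SBK} obtain
perturbation guarantees for a different representation, based on whitening
and orthogonal alignment. We know of no proof of the two theorems besides the
original one.

In this note, we prove both theorems by means of two observations. First,
standardization commutes with taking quantiles. We may therefore centre the
projections on a single coupling and pass to quantile functions only once.
This replaces the two separate chains of estimates in \cite{BBB}, for raw,
centred and normalized quantile functions, by one lemma. Second, the
standardized projection along a vector does not depend on the length of that
vector. Its average over the circle is thus an average over the disc, and an
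affine map of the image just turns this disc into an ellipse. The longest step
in \cite{BBB} differentiates the map
$\theta\mapsto A^\top\theta/\|A^\top\theta\|$, evaluates its Jacobian and
estimates the resulting weighted integral. Here, it is enough to inscribe one
ellipse into the intersection of two others.

Several ingredients are not ours. The affine transformation rule in
\eqref{eq:rules} is from \cite[Prop.~5]{BBBmax}. The use of the covariance
matrix, and the idea of normalizing before taking quantiles, appear in
\cite{SBK}. The algebra in Lemma~\ref{lem:pert} is that of the
Massera--Sch\"affer inequality \cite{MS}, and a form of it is used in
\cite{BBB}. As in \cite{BBB}, we finish by enclosing the classes in disjoint
balls. Rewriting spherical means of homogeneous functions as volume integrals
is a standard device; see \cite{Rivin} for a Gaussian variant. No result of
\cite{BBBmax,BBB,BBBgen,SBK} is assumed below. From optimal transport we use
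only the existence of optimal couplings and the quantile formula for $W_2$ on
the line, both of which are also quoted without proof in \cite{BBB}.

Section~\ref{sec:prelim} sets up the notation, and Section~\ref{sec:rcdt}
describes the R-CDT in terms of random variables. Section~\ref{sec:nrcdt}
contains the perturbation lemma, followed by the two separation theorems in
Sections~\ref{ssec:max} and~\ref{ssec:mean}. In Section~\ref{sec:concl}, we
compare the resulting bounds with the original ones.

\section{Preliminaries}\label{sec:prelim}

Let $\Sph\subset\R^2$ be the unit circle with uniform probability measure $u$.
We write $\Pm(\R^2)$ for the Borel probability measures on the plane,
$\Pm_2(\R^2)$ for those with finite second moment, and $\Pm_\infty(\R^2)$ for
those with compact support. The diameter of the support is $\diam(\mu)$, and
$X\sim\mu$ means that the random vector $X$ has law $\mu$. For $A\in\GL(2)$
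and $y\in\R^2$, the law of $AX+y$ is
$\mu_{A,y}\coloneqq(A\cdot+y)_\#\mu$. The condition number of $A$ is the ratio
$\kappa(A)\coloneqq\sigma_{\max}(A)/\sigma_{\min}(A)$ of its singular values.

For $p\in\{2,\infty\}$, the \emph{Wasserstein distance} is
\[
  W_p(\mu,\nu)\coloneqq\inf\{\|X-Y\|_{L^p}\mid X\sim\mu,\ Y\sim\nu\}.
\]
If it is finite and one of the measures lies in $\Pm_p(\R^2)$, then so does
the other, and the infimum is attained \cite[Prop.~1 \& 2]{GS}.

For a real random variable $U$ on any probability space, $\mean(U)$ is its
expectation and $\std(U)\coloneqq\|U-\mean(U)\|_{L^2}\le\|U\|_{L^2}$. Let
$\Pm_p^*(\R^2)$ consist of those $\mu\in\Pm_p(\R^2)$ that are not concentrated
on a line; the class $\Pm_\infty^*$ is called $\Pm_c^*$ in \cite{BBB}. For
such $\mu$ and $X\sim\mu$, no projection of $X$ is almost surely constant.
The covariance matrix is thus positive definite, which means that
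\[
  \gamma(\mu)\coloneqq\min_{\theta\in\Sph}\std(\langle X,\theta\rangle)>0.
\]

Two non-empty subsets $S,T$ of a normed space are \emph{linearly separable} if
some continuous linear functional $\Phi$ satisfies $\sup_S\Phi<\inf_T\Phi$.
This holds whenever $S$ and $T$ lie in closed balls with centres $f,g$ and
radii $r,s$ such that
\begin{equation}\label{eq:balls}
  r+s<\|g-f\|.
\end{equation}
Indeed, by Hahn--Banach there is $\Phi$ of norm one with $\Phi(g-f)=\|g-f\|$,
and then $\sup_S\Phi\le\Phi(f)+r<\Phi(g)-s\le\inf_T\Phi$.

\section{Radon Cumulative Distribution Transform}\label{sec:rcdt}

Fix an atomless probability measure $\rho$ on $\R$ with distribution function
$F_\rho$. The norms of $L^2_\rho(\R)$ and $L^\infty_\rho(\R)$ are written
$\|\cdot\|_\rho$ and $\|\cdot\|_\infty$. Under $\rho$, the function $F_\rho$
is uniformly distributed on $(0,1)$, so we only consider arguments in the set
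$I\coloneqq\{0<F_\rho<1\}$ of full measure. The \emph{cumulative distribution
transform} (CDT) \cite{PKKR} of a real random variable $U$ is its
reparametrized quantile function
\[
  \widehat U(t)\coloneqq\inf\{s\in\R\mid\mathbb P(U\le s)>F_\rho(t)\},
  \qquad t\in I.
\]
By definition, the CDT preserves the almost sure order, and the CDT of $aU+b$
is $a\widehat U+b$ for $a>0$ and $b\in\R$. Applying this to $U-r\le V\le U+r$
gives
\begin{equation}\label{eq:sup}
  |\widehat V(t)-\widehat U(t)|\le\|V-U\|_{L^\infty},\qquad t\in I.
\end{equation}
As for any quantile function, $\widehat U$ has under $\rho$ the same law as
$U$. For square-integrable $U$ and $V$, the $W_2$ distance of their laws
equals the $L^2(0,1)$ distance of their quantile functions
\cite[Thm.~2.18]{Villani}. Hence
\begin{equation}\label{eq:two}
  \|\widehat V-\widehat U\|_\rho\le\|V-U\|_{L^2}.
\end{equation}

For $X\sim\mu$, the \emph{R-CDT} $\RC_\xi[\mu]$ is the CDT of
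$\langle X,\xi\rangle$. Usually $\xi$ is a unit vector, but we admit every
$\xi\in\R^2\setminus\{0\}$. The R-CDT is jointly measurable in $(t,\xi)$,
because $\RC_\xi[\mu](t)<s$ if and only if
$\mathbb P(\langle X,\xi\rangle<s)>F_\rho(t)$.

\section{Normalized Radon Cumulative Distribution Transform}\label{sec:nrcdt}

The \emph{normalized R-CDT} \cite{BBBmax} of $\mu\in\Pm_2^*(\R^2)$ is
\[
  \N_\xi[\mu]\coloneqq
  \frac{\RC_\xi[\mu]-\mean(\RC_\xi[\mu])}{\std(\RC_\xi[\mu])},
  \qquad\xi\ne0,
\]
with mean and standard deviation taken under $\rho$. These two numbers agree
with those of $\langle X,\xi\rangle$. In particular,
$\gamma(\mu)=\min_{\theta\in\Sph}\std(\RC_\theta[\mu])$ is the constant used
in \cite{BBB}, and $\N_\xi[\mu]$ is the CDT of the standardization of
$\langle X,\xi\rangle$. Standardization ignores shifts and positive factors,
and $\langle AX+y,\xi\rangle=\langle X,A^\top\xi\rangle+\langle y,\xi\rangle$.
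Therefore,
\begin{equation}\label{eq:rules}
  \|\N_\xi[\mu]\|_\rho=1,\qquad
  \N_{r\xi}[\mu]=\N_\xi[\mu]\quad(r>0),\qquad
  \N_\xi[\mu_{A,y}]=\N_{A^\top\xi}[\mu].
\end{equation}
The following lemma is the only perturbation estimate that we need.

\begin{lemma}\label{lem:pert}
Let $p\in\{2,\infty\}$, $\mu_0\in\Pm_p^*(\R^2)$ and $\mu\in\Pm(\R^2)$ with
$W_p(\mu,\mu_0)\le\epsilon<c_0\coloneqq\gamma(\mu_0)$. Then
$\mu\in\Pm_p^*(\R^2)$ and, for every $\xi\neq0$,
\begin{align}
  \|\N_\xi[\mu]-\N_\xi[\mu_0]\|_\rho
  &\le\frac{2\epsilon}{c_0}
  &&\text{if }p=2,\label{eq:pert2}\\
  |\N_\xi[\mu]-\N_\xi[\mu_0]|
  &\le\frac{\epsilon}{c_0-\epsilon}\bigl(2+|\N_\xi[\mu_0]|\bigr)
  \quad\text{on }I
  &&\text{if }p=\infty.\label{eq:pertinf}
\end{align}
\end{lemma}

\begin{proof}
We may assume $\|\xi\|=1$. Choose $X_0\sim\mu_0$ and $X\sim\mu$ with
$\|X-X_0\|_{L^p}\le\epsilon$, and let $U$ and $V$ arise from
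$\langle X_0,\xi\rangle$ and $\langle X,\xi\rangle$ by subtracting the means.
Then $\|V-U\|_{L^2}=\std(\langle X-X_0,\xi\rangle)\le\epsilon$. If $p=\infty$,
we also have $\|V-U\|_{L^\infty}\le2\epsilon$.

The numbers $a\coloneqq\|U\|_{L^2}\ge c_0$ and $b\coloneqq\|V\|_{L^2}$ differ
by at most $\epsilon$. Thus $b\ge c_0-\epsilon>0$ in every direction, so that
$\mu\in\Pm_p^*(\R^2)$. For $f\coloneqq\N_\xi[\mu_0]=\widehat U/a$ and
$g\coloneqq\N_\xi[\mu]=\widehat V/b$, we have
\[
  g-f=\frac{\widehat V-\widehat U+(a-b)\,g}{a}
     =\frac{\widehat V-\widehat U+(a-b)\,f}{b}.
\]
The first expression gives \eqref{eq:pert2} by \eqref{eq:two} and
$\|g\|_\rho=1$. The second gives \eqref{eq:pertinf} by \eqref{eq:sup}.
\end{proof}

\subsection{Max-normalized R-CDT}\label{ssec:max}

The \emph{max-normalized R-CDT} \cite{BBBmax} of $\mu\in\Pm_\infty^*(\R^2)$ is
\[
  \Nm[\mu](t)\coloneqq\sup_{\theta\in\Sph}\N_\theta[\mu](t)
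  =\sup_{\xi\ne0}\N_\xi[\mu](t),\qquad t\in I.
\]
Almost surely, $X\sim\mu$ is within distance $\diam(\mu)$ of its mean.
Together with \eqref{eq:sup}, this shows
\begin{equation}\label{eq:diam}
  \gamma(\mu)\le\diam(\mu)\qquad\text{and}\qquad
  |\N_\xi[\mu]|\le\frac{\diam(\mu)}{\gamma(\mu)}\quad\text{on }I.
\end{equation}
So $\Nm[\mu]$ is bounded and non-decreasing, and belongs to
$L^\infty_\rho(\R)$.

\begin{proposition}\label{prop:max}
Let $\mu_0\in\Pm_\infty^*(\R^2)$ and $\mu\in\Pm(\R^2)$ with
$W_\infty(\mu,\mu_0)\le\epsilon<c_0\coloneqq\gamma(\mu_0)$. For all
$A\in\GL(2)$ and $y\in\R^2$,
\[
  \|\Nm[\mu_{A,y}]-\Nm[\mu_0]\|_\infty
  \le\frac{3\epsilon\diam(\mu_0)}{c_0(c_0-\epsilon)}.
\]
\end{proposition}

\begin{proof}
Since $A^\top$ permutes $\R^2\setminus\{0\}$, \eqref{eq:rules} gives
$\Nm[\mu_{A,y}]=\Nm[\mu]$. By \eqref{eq:diam}, the right-hand side of
\eqref{eq:pertinf} is at most the asserted bound for all $\xi$ and $t$. The
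two suprema over $\xi$ therefore differ by at most this bound.
\end{proof}

This yields the first separation theorem.

\begin{theorem}[{\cite[Thm.~4.9]{BBB}}]\label{thm:max}
Let $\mu_0,\nu_0\in\Pm_\infty^*(\R^2)$, and put
$c_\mu\coloneqq\gamma(\mu_0)$ and $c_\nu\coloneqq\gamma(\nu_0)$. Suppose that
$0\le\epsilon<\min\{c_\mu,c_\nu\}/2$ and
\begin{equation}\label{eq:hypmax}
  4\epsilon\,\frac{\diam(\mu_0)+2\epsilon}{c_\mu(c_\mu-2\epsilon)}
  +4\epsilon\,\frac{\diam(\nu_0)+2\epsilon}{c_\nu(c_\nu-2\epsilon)}
  <\|\Nm[\mu_0]-\Nm[\nu_0]\|_\infty.
\end{equation}
Then $\Nm$ maps the classes
\begin{align*}
  \mathbb F&\coloneqq\{\mu_{A,y}\mid A\in\GL(2),\ y\in\R^2,\
    \mu\in\Pm(\R^2),\ W_\infty(\mu,\mu_0)\le\epsilon\},\\
  \mathbb G&\coloneqq\{\nu_{A,y}\mid A\in\GL(2),\ y\in\R^2,\
    \nu\in\Pm(\R^2),\ W_\infty(\nu,\nu_0)\le\epsilon\},
\end{align*}
and hence any non-empty subsets of them, to linearly separable sets in
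$L^\infty_\rho(\R)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:max}, the images lie in balls around $\Nm[\mu_0]$ and
$\Nm[\nu_0]$ whose radii are at most the respective summands in
\eqref{eq:hypmax}. Thus \eqref{eq:balls} holds.
\end{proof}

\begin{remark}
The diameter can be avoided. If $\epsilon\le c_0/2$ in
Proposition~\ref{prop:max}, then $\lambda\coloneqq\epsilon/(c_0-\epsilon)\le1$.
The maps $z\mapsto z\pm\lambda(2+|z|)$ are then continuous and non-decreasing,
so they commute with suprema of bounded sets. Hence \eqref{eq:pertinf} gives
$|\Nm[\mu_{A,y}]-\Nm[\mu_0]|\le\lambda\,(2+|\Nm[\mu_0]|)$ at every point of
$I$.
\end{remark}

\subsection{Mean-normalized R-CDT}\label{ssec:mean}

The \emph{mean-normalized R-CDT} \cite{BBB} of $\mu\in\Pm_2^*(\R^2)$ is
\[
  \Na[\mu]\coloneqq\int_{\Sph}\N_\theta[\mu]\dd u(\theta).
\]
As an average of unit vectors of $L^2_\rho(\R)$, it is defined $\rho$-almost
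everywhere and belongs to $L^2_\rho(\R)$. We estimate the effects of the
perturbation and of the affine map in one step.

\begin{proposition}\label{prop:mean}
Let $\mu_0\in\Pm_2^*(\R^2)$ and $\mu\in\Pm_2(\R^2)$ with
$W_2(\mu,\mu_0)\le\epsilon<c_0\coloneqq\gamma(\mu_0)$. For all $A\in\GL(2)$
and $y\in\R^2$,
\[
  \|\Na[\mu_{A,y}]-\Na[\mu_0]\|_\rho\le\frac{2\epsilon}{c_0}+\log\kappa(A).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:rules}, neither side changes if $A$ is multiplied by a positive
number, so let $|\det A|=1$. Put $\kappa\coloneqq\kappa(A)$, let $B$ be the
unit disc, and let $E\coloneqq A^\top B$. Since $\N_\xi$ is constant along
rays, its average over $\Sph$ equals its average over $B$. With
\eqref{eq:rules}, we get
\[
  \Na[\mu_0]=\frac1\pi\int_B\N_\xi[\mu_0]\dd\xi,\qquad
  \Na[\mu_{A,y}]=\frac1\pi\int_B\N_{A^\top\xi}[\mu]\dd\xi
  =\frac1\pi\int_E\N_\xi[\mu]\dd\xi.
\]
On $B\cap E$, the integrands $\N_\xi[\mu_0]$ and $\N_\xi[\mu]$ are within
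distance $2\epsilon/c_0$ by \eqref{eq:pert2}. On the symmetric difference
$B\mathbin\triangle E$, only one of them is present, and it has norm one. The
triangle inequality for integrals gives
\[
  \|\Na[\mu_{A,y}]-\Na[\mu_0]\|_\rho
  \le\frac{2\epsilon}{c_0}
  +\frac{\operatorname{area}(B\mathbin\triangle E)}{\pi}.
\]
The ellipse $E$ has semi-axes $\kappa^{1/2}$ and $\kappa^{-1/2}$. Shortening
the first one to $1$ yields an ellipse of area $\pi\kappa^{-1/2}$ that lies in
both $B$ and $E$. As $B$ and $E$ have area $\pi$,
\[
  \operatorname{area}(B\mathbin\triangle E)
  \le2\pi\bigl(1-\kappa^{-1/2}\bigr)\le\pi\log\kappa,
\]
where the last step is $1-e^{-x}\le x$.
\end{proof}

We state the second separation theorem with the constants of \cite{BBB}.

\begin{theorem}[{\cite[Thm.~4.15]{BBB}}]\label{thm:mean}
Let $\mu_0,\nu_0\in\Pm_2^*(\R^2)$ with
$\delta\coloneqq\|\Na[\mu_0]-\Na[\nu_0]\|_\rho>0$. Put
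$m\coloneqq\min\{\gamma(\mu_0),\gamma(\nu_0)\}$, and let $C$ be the larger of
the norms of $\N[\mu_0]$ and $\N[\nu_0]$ in $L^2_{\rho\times u}(\R\times\Sph)$.
Suppose that $0<c<c'<1/2$, $0\le\epsilon<m/2$ and
\[
  \epsilon<\frac{c'-c}{4}\,m\,\frac{\delta C}{c\delta+C},
\]
and let $\mathcal X\coloneqq\{A\in\GL(2)\mid\kappa(A)-1\le c\delta/C\}$. Then
$\Na$ maps the classes
\begin{align*}
  \mathbb F&\coloneqq\{\mu_{A,y}\mid A\in\mathcal X,\ y\in\R^2,\
    \mu\in\Pm_2(\R^2),\ W_2(\mu,\mu_0)\le\epsilon\},\\
  \mathbb G&\coloneqq\{\nu_{A,y}\mid A\in\mathcal X,\ y\in\R^2,\
    \nu\in\Pm_2(\R^2),\ W_2(\nu,\nu_0)\le\epsilon\},
\end{align*}
and hence any non-empty subsets of them, to linearly separable sets in
$L^2_\rho(\R)$.
\end{theorem}

\begin{proof}
By \eqref{eq:rules}, $C=1$. Hence $2\epsilon/m\le(c'-c)\delta$, and
$\log\kappa(A)\le\kappa(A)-1\le c\delta$ for $A\in\mathcal X$. By
Proposition~\ref{prop:mean}, the images lie in balls of radius
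$c'\delta<\delta/2$ around $\Na[\mu_0]$ and $\Na[\nu_0]$. Thus
\eqref{eq:balls} holds.
\end{proof}

\begin{remark}
The proof of Proposition~\ref{prop:mean} works in $\R^d$. Let $|\det A|=1$,
with singular values $\sigma_1,\dots,\sigma_d$. The unit ball and its image
both contain an ellipsoid with semi-axes $\min\{\sigma_i,1\}$, whose relative
volume is $\exp(-\frac12\sum_i|\log\sigma_i|)$. The bound therefore holds with
$\sum_i|\log\sigma_i|$ in place of $\log\kappa(A)$.
\end{remark}

\section{Conclusion}\label{sec:concl}

Both robustness theorems of \cite{BBB} follow from the rules \eqref{eq:rules},
one perturbation lemma and a comparison of areas. The case $\epsilon=0$ gives
the unperturbed results \cite[Thm.~4.4 \& 4.11]{BBB}. The shorter argument
also encloses the classes in smaller balls. With $D=\diam(\mu_0)$,
$\kappa=\kappa(A)$ and $C=1$, the radii are as follows.
\[
\renewcommand{\arraystretch}{2.2}
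\begin{array}{l|cc}
  &\text{in \cite{BBB}}&\text{here}\\\hline
  \text{max-normalized}
  &\dfrac{4\epsilon(D+2\epsilon)}{c_0(c_0-2\epsilon)}
  &\dfrac{3\epsilon D}{c_0(c_0-\epsilon)}\\
  \text{mean-normalized}
  &\dfrac{4\kappa\epsilon}{c_0}+\kappa-1
  &\dfrac{2\epsilon}{c_0}+\log\kappa
\end{array}
\]
By \eqref{eq:balls}, two classes are separable as soon as their radii from the
right column add up to less than the distance of the transformed templates. We
do not claim that these radii are optimal.

\end{document}
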